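# A local limit theorem for wide diffusion kernels on rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion kernel induced by adjacent transpositions is a canonical similarity measure between rankings, but it has no known closed form, and its Fourier expansion has $n!$ entries. This paper studies the logarithm of that expansion. Suppose that the transposition rates lie in a fixed interval $[1,A]$ and that the diffusion parameter satisfies $\beta\ge Cn^2\log\log n$. We show that the Fourier matrices of order at most $M$ then determine the logarithm of the kernel, at every permutation, to within $n\exp(-(M+1)\beta/(10n^2))$. At any fixed positive fraction of the mixing time this gives a uniform local limit theorem and a deterministic fully polynomial approximation scheme. For equal rates and $\beta$ a fixed factor above the mixing time, the kernel is asymptotically a Gaussian RBF kernel in explicit coordinates.

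## 1 Introduction

A kernel method for ranking starts from a decision about which rankings are similar. One natural answer is to let neighboring items swap places at random and ask how likely one ranking is to turn into the other after time $\beta$. The result is the diffusion kernel (Kondor & Lafferty, 2002) of the adjacent transpositions, which Kondor and Barbosa (2010) proposed for ranking problems.

Those authors showed that the kernel between two partial rankings of $k$ out of $n$ items takes $O((2k)^{2k+3})$ operations, once certain Fourier matrices have been precomputed. They also noted that they had no closed form for the kernel, and that their method stops at about $k=7$. Later work largely turned to the Kendall and Mallows kernels (Jiao & Vert, 2015; Mania et al., 2018) and to Monte Carlo estimates (Lomeli et al., 2019). What the diffusion kernel looks like on long rankings remained open.

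To a probabilist, the kernel is the law of the adjacent transposition shuffle. Its mixing time has order $n^2\log n$ (Wilson, 2004), with cutoff (Lacoin, 2016; see Defant, 2026, for the cycle). There are also a law of large numbers (Rahman & Virág, 2016) and large deviation bounds (Kotowski & Virág, 2022). These results do not give the asymptotic probability of an individual permutation. More is known when all transpositions are allowed (Diaconis & Shahshahani, 1981; Teyssier, 2020; Jain & Sawhney, 2024), because the Fourier matrices are then scalars.

The obvious approach is to keep only the low-order Fourier matrices. This fails: up to and beyond the mixing time, the kernel has values exponentially large and small in a power of $n$, and a power of $n$ orders is needed. Our main result is that truncation works if one **takes the logarithm first**. Group the Fourier inversion formula by order,
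$$n!\,\kappa(\sigma)=1+a_1(\sigma)+a_2(\sigma)+\cdots,$$
and expand its logarithm formally, as
$$\log\big(n!\,\kappa(\sigma)\big)=a_1+\big(a_2-\tfrac12a_1^2\big)+\cdots .$$
For rates in $[1,A]$ and $\beta\ge Cn^2\log\log n$, this series converges geometrically, uniformly in $\sigma$ (Theorem 9). Three consequences follow in that range.

1. The kernel between any two total rankings can be computed deterministically, to relative error $\varepsilon$, from the matrices of order $O(1+n^2\log(n/\varepsilon)/\beta)$ (Corollary 10).
2. If $\beta$ is at least $\gamma\log n$ relaxation times, with $\gamma>0$ fixed, then $\lfloor1/\gamma\rfloor$ terms give the probability of every permutation up to a factor $1+o(1)$ (Theorem 11). For equal rates, mixing occurs only at $\gamma=1/2$.
3. For equal rates and $\gamma>1/2$, the kernel has an asymptotic closed form, on total rankings and on top-$k$ and interleaving rankings of any order (Corollary 12).

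We know of no earlier pointwise asymptotics for this shuffle before its mixing time. We prove no such asymptotics for $\beta$ of order $n^2$ or smaller.

Several ingredients are borrowed. Approximating a polynomial through its logarithm in a zero-free disc is the method of Barvinok (2016). Evolution equations for cumulants appear in Brydges and Kennedy (1987) and Bodineau et al. (2023). Correlations of fixed order in the exclusion process were estimated by Ferrari et al. (1991) and Erhard and Hairer (2024). The main new estimate is a cumulant bound for labeled items that holds at all orders simultaneously (Proposition 5).

Section 2 fixes notation, Section 3 collects smoothing estimates, and Section 4 proves the cumulant bound. Section 5 carries it to Fourier space, and Section 6 draws the consequences.

## 2 Diffusion kernels, Fourier orders, and tagged items

A **bond** is a pair of positions $\{b,b+1\}$, also denoted $b$, and $\tau_b$ is the corresponding transposition. Each bond has a rate $w_b\in[1,A]$. Set
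$$\nabla_bf(y)=f(\tau_by)-f(y),\qquad \Delta=\sum_bw_b\nabla_b .$$
Let $\eta_t$ be the Markov chain on $\mathbb S_n$ with generator $\Delta$, started at the identity $e$. Thus $\eta_t(i)$ is the position of item $i$. The diffusion kernel is $K(\sigma',\sigma)=\kappa(\sigma'\sigma^{-1})$, where $\kappa(\sigma)=\Pr(\eta_\beta=\sigma)$.

Throughout, $\beta=Tn^2$ and $L=\log n$. The letter $C$ denotes constants that depend only on $A$ and may change from line to line. We write $X\lesssim Y$ for $X\le L^CY$. Until Section 6, $n$ is assumed to be large.

### 2.1 The order polynomial

Let $\rho_\lambda$ be the unitary irreducible representation indexed by $\lambda\vdash n$, with dimension $d_\lambda$ and character $\chi_\lambda$. Then
$$\widehat\kappa(\lambda)=e^{-\beta H_\lambda},\qquad H_\lambda=\sum_bw_b\big(I-\rho_\lambda(\tau_b)\big).$$
We call $n-\lambda_1$ the **order** of $\lambda$, and define
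$$a_j(\sigma)=\sum_{\lambda_1=n-j}d_\lambda\operatorname{tr}\big[\widehat\kappa(\lambda)\rho_\lambda(\sigma^{-1})\big],\qquad Z_\sigma(\xi)=\sum_{j=0}^{n-1}a_j(\sigma)\,\xi^j .$$
The **order polynomial** $Z_\sigma$ satisfies $Z_\sigma(0)=1$ and $Z_\sigma(1)=n!\,\kappa(\sigma)$. Write $\log Z_\sigma(\xi)=\sum_{m\ge1}c_m(\sigma)\xi^m$, so that
$$m\,c_m=m\,a_m-\sum_{j=1}^{m-1}j\,c_j\,a_{m-j}. \tag{1}$$
The functions bandlimited to order at most $m$ are the polynomials of degree at most $m$ in the entries of the permutation matrix. Hence $c_m$ is bandlimited to order at most $m$.

Let $E_j$ be the least eigenvalue of the matrices $H_\lambda$ of order $j$. In particular, $E_1$ is the spectral gap of the walk of a single item. The $k$'th nonzero eigenvalue of that walk is at least $4k^2/n^2$, and $E_1\le\pi^2A/n^2$.

**Lemma 1** *For every $j$, $E_j\ge j/(4n^2)$.*

**Proof.** We use the comparison method of Diaconis and Saloff-Coste (1993). A transposition is a product of fewer than $2n$ adjacent ones, none used more than twice. By Cauchy–Schwarz,
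$$\sum_{x<x'}\big(I-\rho((x\,x'))\big)\preceq2n^3\sum_b\big(I-\rho(\tau_b)\big) \tag{2}$$
in any unitary representation. For $\rho_\lambda$ the left side is the scalar $\binom n2$ minus the sum of the contents of $\lambda$. That sum is at most $n(\lambda_1-1)/2$, so the scalar is at least $nj/2$. ■

### 2.2 Tagged items

For a set $S$ of $m$ items, let $\Omega_S$ be the set of injections $y\colon S\to[1,n]$. We give each point of $\Omega_S$ mass $n^{-m}$, and all integrals and norms refer to this measure. If $S$ is the disjoint union of $B$ and $B'$, the measure is a restriction of the product measure on $\Omega_B\times\Omega_{B'}$. The operators $P_r=e^{r\Delta}$ form a symmetric Markov semigroup on each $\Omega_S$. We put
$$D_p(f)=\Big(\sum_b\|\nabla_bf\|_p^p\Big)^{1/p}.$$

To realize the chain, let bond $b$ ring at rate $2w_b$, and let a fair coin decide at each ring whether its two items swap. This defines a random permutation $\Pi_r$ of the positions, with $P_rf(y)=\mathbb Ef(\Pi_ry)$. Let $\mathcal A_b(r)$ be the event that, up to time $r$, no bond rings while it joins the two items that started on $b$.

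## 3 Smoothing on partial rankings

We need estimates whose dependence on the number of tagged items is explicit. We begin with one and two items.

**Lemma 2** *For $0\le r\le3n^2$ and all positions $x,x'$:*

*(a) $\Pr(\Pi_rx=x')\lesssim(1+r)^{-1/2}$.*

*(b) $\Pr\big(\max_x|\Pi_rx-x|>L^2\sqrt{1+r}\big)\le n^{-10}$.*

*(c) $\Pr(\mathcal A_b(r))\lesssim(1+r)^{-1/2}$ and $\Pr(\mathcal A_b(r),\ x\in\Pi_rb)\lesssim(1+r)^{-1}$.*

**Proof.** On a path, $\max g^2\le n^{-1}\sum g^2+2(\sum g^2)^{1/2}(\sum(\nabla g)^2)^{1/2}$. By the spectral theorem, the squared $\ell^2\to\ell^\infty$ norm of $P_{r/2}$ is then at most $1/n+C/\sqrt r$. This gives (a).

For (b), view one item as a symmetric discrete chain that steps at rate $2A$. It makes more than $L^2(1+r)$ steps with superpolynomially small probability. In $k$ steps it reaches a given point at distance $d$ with probability at most $2e^{-d^2/2k}$ (Carne, 1985). Now take a union bound.

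For (c), give each bond $b'$ length $1/w_{b'}$. Consider the distance between the two items, set to zero once a bond joining them rings. A free item has no drift in this metric, and the ends of the path only push the items together. When they are adjacent, outward moves contribute drift at most $2$, and the ring contributes $-2$.

The distance is therefore a nonnegative supermartingale with initial value and increments at most $1$. Its conditional variance per step is bounded below until it vanishes, if we use a lazy discrete chain stepping at a constant rate. Such a process survives $k$ steps with probability $O(k^{-1/2})$ (Levin et al., 2009, Prop. 17.20). This proves the first bound. The second follows from the first at time $r/2$, the Markov property, and (a). ■

Fix $j\in S$. Moving item $j$ through all $n$ positions by adjacent swaps traces out a path in $\Omega_S$, which we call a **slide**. The slides of $j$ partition $\Omega_S$. Along a slide, the maximum of $|g|^2$ is at most its mean plus its variation. So if $\mathcal N$ meets each slide of $j$ at most twice, then
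$$\|1_{\mathcal N}\,g\|_2^2\le\frac2n\|g\|_2^2+2\sum_b\int1[y_j\in b]\,\big|\nabla_b|g|^2\big| . \tag{3}$$

**Lemma 3** *Let $1+1/L\le p\le2$, $\alpha=1/p$ and $0<r\le3n^2$. Let $f$ be a function on $\Omega_S$, where $|S|=m$, and let $l\in S$. With constants independent of $m$:*

*(a) $D_p(P_rf)\lesssim m^{\alpha-1/2}\,r^{-1/2}\,\|f\|_p$.*

*(b) $\|1[y_l\in b]\,\nabla_bP_rf\|_p\lesssim(1+r)^{-(1+\alpha)/2}\,\|f\|_p$ for every bond $b$.*

*(c) Let $B\subset S\setminus\{l\}$ have $k$ elements. If $f$ vanishes unless $l$ is adjacent to an item of $B$, then*
$$\|P_rf\|_p\lesssim\big(k/n+\sqrt{k/r}\,\big)^{1-\alpha}\|f\|_p .$$

**Proof.** We may take $f$ real.

(a) The argument is of Littlewood–Paley–Stein type; compare Dungey (2008). Put $g=P_rf$ and $g_b=\max(|g|,|g\circ\tau_b|)$. Hölder's inequality gives
$$D_p(g)^p\le\Big(\sum_b\int|\nabla_bg|^2g_b^{p-2}\Big)^{p/2}\Big(\sum_b\int1[\tau_by\ne y]\,g_b^p\Big)^{1-p/2}.$$
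At most $2m$ bonds move a given $y$, so the second bracket is at most $4m\|g\|_p^p$. With signed powers,
$$(x-x')(x^{p-1}-x'^{\,p-1})\ge(p-1)(x-x')^2\max(|x|,|x'|)^{p-2}.$$
So the first bracket is at most $2L\langle-\Delta g,g^{p-1}\rangle\le2L\|\Delta g\|_p\|g\|_p^{p-1}$. A symmetric Markov semigroup extends to contractions of $L^p$ for complex times with argument at most $\pi(1-\alpha)$ in absolute value (Stein, 1970, Ch. III). This angle is at least $1/L$, so Cauchy's estimate gives $\|\Delta g\|_p\lesssim\|f\|_p/r$. Combining the bounds proves (a).

(b) Outside $\mathcal A=\mathcal A_b(r)$, flip the coin of the first ring that joins the two items. This measure-preserving involution turns $\Pi_r$ into $\Pi_r\tau_b$. Hence $|\nabla_bP_rf(y)|\le h(y)+h(\tau_by)$, where $h(y)=\mathbb E[\,|f(\Pi_ry)|\,1_{\mathcal A}]$. By Hölder's inequality and a change of variables,
$$\int1[y_l\in b]\,h^p\le\Pr(\mathcal A)^{p-1}\int|f(y)|^p\,\Pr(\mathcal A,\ y_l\in\Pi_rb).$$
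Now apply Lemma 2(c).

(c) Let $\mathcal N$ be the set where $l$ is adjacent to an item of $B$. Each slide of $j\in B$ has two points at which $j$ is adjacent to $l$. Sum (3) over $j\in B$ and use Cauchy–Schwarz, noting that at most $2k$ bonds meet $y(B)$. This gives
$$\|1_{\mathcal N}\,g\|_2^2\le(2k/n)\|g\|_2^2+C\sqrt k\,\|g\|_2D_2(g).$$
By (a), the squared $L^2$ norm of $1_{\mathcal N}P_r$ is $\lesssim k/n+\sqrt{k/r}$. Its adjoint $P_r1_{\mathcal N}$ has the same norm and contracts $L^1$. The Riesz–Thorin theorem finishes the proof. ■

We will start near $L^1$, where point masses have bounded norm per item, and end in $L^2$. Define $\alpha(t)=1/p(t)$ to equal $(1+1/L)^{-1}$ on $[0,n^2]$, to decrease linearly to $1/2$ on $[n^2,2n^2]$, and to equal $1/2$ afterwards.

**Lemma 4** *For $s\le t$ and $|S|=m$, we have $\|P_{(t-s)/3}\|_{p(s)\to p(t)}\le(eL^2)^{m(\alpha(s)-\alpha(t))}$.*

**Proof.** For the uniform measure on $\mathbb S_N$, Diaconis and Saloff-Coste (1996) proved
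$$\operatorname{Ent}(f^2)\le C\,\frac{\log N}{N}\sum_{x<x'}\mathbb E\big(f((x\,x')\eta)-f(\eta)\big)^2 .$$
By (2), adjacent transpositions satisfy a logarithmic Sobolev inequality with constant $CN^2\log N$.

Cut $[1,n]$ into intervals with lengths between $\lceil n/L^2\rceil$ and twice that. By tensorization, the constant $Cn^2/L^3$ works on each orbit in $\Omega_S$ of the corresponding Young subgroup. Since $N!/(N-k)!\ge(N/e)^k$, each orbit has mass at least $(eL^2)^{-m}$. Splitting the entropy within and between orbits gives
$$\int f^2\log\frac{f^2}{\|f\|_2^2}\le\frac{Cn^2}{L^3}\langle-\Delta f,f\rangle+m\log(eL^2)\,\|f\|_2^2 .$$

We now follow Gross (1975). For $f\ge0$, $g=P_{(t-s)/3}f$ and $p=p(t)$,
$$\frac d{dt}\log\|g\|_p=\|g\|_p^{-p}\Big(|\alpha'|\int g^p\log\frac{g^p}{\|g\|_p^p}-\frac13\langle-\Delta g,g^{p-1}\rangle\Big).$$
The last inner product is at least $4(p-1)p^{-2}\langle-\Delta g^{p/2},g^{p/2}\rangle$. Since $|\alpha'|\le n^{-2}$ and $p-1\ge1/L$, it absorbs the energy term of the entropy bound. The derivative is therefore at most $|\alpha'|\,m\log(eL^2)$. ■

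## 4 Cumulants of the diffusion

For complex time $\zeta$, define functions $u_S(\zeta)$ on $\Omega_S$ by
$$\partial_\zeta u_S=\Delta u_S+\sum_{\{B,B'\}}\sum_bw_b\,\nabla_bu_B\,\nabla_bu_{B'} . \tag{4}$$
The outer sum runs over the splittings of $S$ into two nonempty parts. Initially $u_{\{i\}}=n\,1[y_i=i]$, and $u_S=0$ for $|S|\ge2$. Then
$$n^{|S|}\Pr(\eta_\zeta|_S=y)=\sum_{\mathcal P}\prod_{B\in\mathcal P}u_B(\zeta,y|_B), \tag{5}$$
where $\mathcal P$ runs over the set partitions of $S$. Probabilities at complex times are defined by analytic continuation.

To see (5), note that a swap moves only two items, so it changes at most two factors of each product. By the product rule and (4), the right side solves $\partial_\zeta F=\Delta F$. It also has the same initial value as the left side.

We measure these **cumulants** in the norm
$$\|u\|_*=\max_{j,x}\sqrt n\,\|1[y_j=x]\,u\|_2 .$$
By (3), $\|u\|_2\le\|u\|_*\le C(\|u\|_2+nD_2(u))$.

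**Proposition 5** *Let $\zeta=(3+\mathrm i\theta)n^2$ with $|\theta|\le L^2$. For every item $i$ and every $m$,*
$$\sum_{S\ni i,\ |S|=m}\|u_S(\zeta)\|_*\le L^{Cm}.$$

**Proof.** We reach $\zeta$ along the path $\zeta(t)=t+\mathrm i\theta\max(0,t-2n^2)$, for $0\le t\le3n^2$. At time $t$ an item has typically moved a distance $\ell_t=\sqrt{1+t}$. We record this with the weight $\varphi_{i,t}(y)=1+|y_i-i|/\ell_t$. With $p=p(t)$ and $u_S=u_S(\zeta(t))$, set
$$
\begin{aligned}
\mathsf d_m(t)&=\max_i\sum_{S\ni i,\,|S|=m}\Big(\sum_b\|\varphi_{i,t}\nabla_bu_S\|_p^p\Big)^{1/p},\\
\mathsf g_m(t)&=\max_i\sum_{S\ni i,\,|S|=m}\ \max_b\|\varphi_{i,t}\,1[y_i\in b]\,\nabla_bu_S\|_p .
\end{aligned}
$$
Let $G(t)=(\alpha(0)-\alpha(t))\log(eL^2)+L^{-1}\log(1+t)$, so that $e^{G(t)}\lesssim1$. The quantity we bound is
$$X_m=\sup_t\ e^{-mG(t)}\Big(\ell_t\,\mathsf d_m(t)+m^{-(1-\alpha(t))/2}\,\ell_t^{1+\alpha(t)}\,\mathsf g_m(t)\Big).$$

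*Step 1: the propagator.* Fix $s<t$, and put $r=t-s$, $v=r/\ell_t^2$ and $x=mv$. Factor
$$e^{(\zeta(t)-\zeta(s))\Delta}=P_{r/3}\,U\,P_{r/3}. \tag{6}$$
Here $U$ is $P_{r/3}$, followed by a unitary operator if $t>2n^2$, in which case $p(t)=2$. Since $\log\frac{1+s}{1+t}\le-v$, Lemma 4 gives
$$\|U\|_{p(s)\to p(t)}\le e^{m(G(t)-G(s))}e^{-x/L}. \tag{7}$$
We will apply Lemma 3(c) to the factor of (6) that acts first, and Lemma 3(a) or (b) to the factor that acts last.

*Step 2: the weights.* The bounds obtained in this way remain valid, up to a factor $L^C$, if the output is weighted by $\varphi_{i,t}$ and the input $f$ by $\varphi_{i,s}$. For $t>n^2$ this is clear, because $\varphi_{i,t}\le2$.

For $t\le n^2$ the propagator is $P_r$. Cut $f$ into $O(L)$ pieces $f_h$, supported where $2^h\le\varphi_{i,t}<2^{h+1}$. Where the output weight is at most $2L^32^h$, use the unweighted bound for $f_h$ and the inequality $\varphi_{i,t}\le\varphi_{i,s}$. Elsewhere the gradients involve only values of $P_rf_h$ at points with $\varphi_{i,t}>L^32^h$. By Lemma 2(b), that part of $P_rf_h$ has norm at most $n^{-10}\|f_h\|_p$. Weights and gradients enlarge it by at most $2n^2$. This is negligible, since the factors from Lemma 3 multiply to at least $n^{-3}$.

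The initial value of $u_{\{i\}}$ has $L^{p(0)}$ norm at most $e$ and is supported where $\varphi_{i,0}=1$. Apply (6) with $s=0$, using only that its first factor is a contraction. This shows $X_1\lesssim1$ and $\|u_{\{i\}}(\zeta)\|_2\lesssim1$. For $t<1$, replace Lemma 3(a) by the trivial one-item bound $D_p(g)\le4\|g\|_p$.

*Step 3: the source.* Fix $i$, and label each splitting in (4) so that $i\in B$. The source at time $s$ is a sum, over $B$, $B'$ and $l\in B'$, of the terms
$$f_{B,B',l}=\zeta'(s)\sum_bw_b\,\nabla_bu_B\cdot1[y_l\in b]\,\nabla_bu_{B'} .$$
Such a term vanishes unless $l$ is adjacent to an item of $B$. At most two bonds contribute at any $y$. Writing $p=p(s)$ and $\alpha=\alpha(s)$, and passing to the product measure,
$$\|\varphi_{i,s}f_{B,B',l}\|_p^p\lesssim\sum_bN_b^p\,\|1[y_l\in b]\nabla_bu_{B'}\|_p^p,\qquad N_b=\|\varphi_{i,s}\nabla_bu_B\|_p .$$
Fix $|B|=k$. Take $p$'th roots and sum over $B'\ni l$ with $|B'|=m-k$, and then over $l$. Up to a factor $L^C$, the result is at most
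$$\mathsf g_{m-k}(s)\sum_l\Big(\sum_b\frac{N_b^p}{1+|b-l|/\ell_s}\Big)^{\alpha}\lesssim\mathsf g_{m-k}(s)\,n^{1-\alpha}\ell_s^{\alpha}\Big(\sum_bN_b^p\Big)^{\alpha},$$
by Hölder's inequality. Our choice of $\alpha(s)$ ensures that $(n/\ell_s)^{1-\alpha}\le e$. Summing over $B$ as well,
$$\sum_{B,B',l}\|\varphi_{i,s}f_{B,B',l}\|_p\lesssim\ell_s\,\mathsf d_k(s)\,\mathsf g_{m-k}(s)\le e^{mG(s)}X_kX_{m-k}\,(m-k)^{(1-\alpha)/2}\,\ell_s^{-1-\alpha}. \tag{8}$$

*Step 4: the recursion.* Let $\mu=\min(k,m-k)$ and $\bar\alpha=\alpha(t)\le\alpha$. The factor in Lemma 3(c) is at most $C(1+x)(k/r)^{(1-\alpha)/2}$. Also $k(m-k)\le m\mu$, $\ell_s\le\ell_t$ and $m/v\ge1$. So after the first two factors of (6), the terms in (8) have total $L^{p(t)}$ norm
$$\lesssim e^{mG(t)}\,\mu X_kX_{m-k}\cdot e^{-x/(2L)}\,\ell_s^{-2}\,(m/v)^{(1-\bar\alpha)/2}. \tag{9}$$
Now apply the last factor, together with the normalizations in $X_m$. For $\mathsf d_m$, Lemma 3(a) multiplies (9) by $m^{\bar\alpha-1/2}v^{-1/2}$. For $\mathsf g_m$, Lemma 3(b) multiplies it by $m^{-(1-\bar\alpha)/2}(\ell_t^2/(1+r))^{(1+\bar\alpha)/2}$. Combined with $e^{-x/(2L)}(m/v)^{(1-\bar\alpha)/2}$, these give respectively
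$$\frac{x^{\bar\alpha/2}e^{-x/(2L)}}v\qquad\text{and at most}\qquad\frac1v\Big(\frac r{1+r}\Big)^{(1+\bar\alpha)/2}.$$
Since $x\le nr$, both are $\lesssim v^{-1}\min(1,(nr)^{1/4})$. The essential point is that no power of $m$ remains.

We have $\ell_s^{-2}v^{-1}=(1+s)^{-1}+r^{-1}$, so the integral over $s$ in Duhamel's formula is $O(L)$. Consequently, for some $Q=L^C$,
$$X_1\le Q,\qquad X_m\le Q\sum_{k=1}^{m-1}\min(k,m-k)\,X_kX_{m-k}.$$
Since $\sum_k\min(k,m-k)\,k^{-3}(m-k)^{-3}\le27m^{-3}$, induction gives $X_m\le(27Q^2)^m/(27Qm^3)$.

At $t=3n^2$ this bounds the sum of $nD_2(u_S)$ by $L^{Cm}$. To bound the sum of $\|u_S\|_2$, integrate (9) directly, using $\int_0^t\ell_s^{-2}v^{-1/4}\,ds=O(L)$. ■

## 5 Taking logarithms in Fourier space

### 5.1 A generating function for the low orders

Let $m_k(g)$ be the number of $k$-cycles of $g$. Fix $\sigma$, set $\mathrm p_1=z-v$ and $\mathrm p_k=-v^k$ for $k\ge2$, and define
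$$\Phi(z,v)=\mathbb E\prod_k(1+\mathrm p_k)^{m_k(\sigma^{-1}\eta_\beta)},\qquad F(z,v)=\frac{e^{-z}}{1-v}\,\Phi(z,v),\qquad W=\log F .$$
Here $z$ and $v$ are new complex variables. We write $F_{h,k}$ and $W_{h,k}$ for the coefficients of $z^hv^k$; they are entire functions of $T$. We also write $(n)_h=n(n-1)\cdots(n-h+1)$.

**Lemma 6** *Let $j\le n/2$. Then $a_j(\sigma)=\sum_{h+k=j}(n)_hF_{h,k}$. If $h+k=j$ and $\operatorname{Re}\beta\ge0$, then $|F_{h,k}|\le n^je^{-E_j\operatorname{Re}\beta}$.*

**Proof.** This is the calculus of character polynomials (Macdonald, 1995, Ch. I). For $\mu\vdash j$, expand the Jacobi–Trudi determinant along its first row:
$$s_{(n-j,\mu)}=\sum_k(-1)^k\,s_{(n-j+k)}\,s_{\mu/1^k}.$$
Pair this identity with the power sum indexed by the cycle type of $g$. It shows that $\chi_{(n-j,\mu)}(g)$ is the coefficient of $s_\mu$ in $\prod_k(1+\mathrm p_k)^{m_k(g)}e^{-\mathrm p_k/k}$, with the $\mathrm p_k$ regarded as power sums.

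Let $d_{\mu/1^k}$ count standard skew tableaux. Our specialization sends $s_\mu$ to $\sum_{h+k=j}(-1)^kd_{\mu/1^k}\,z^hv^k/h!$, and $\prod_ke^{-\mathrm p_k/k}$ to $e^{-z}/(1-v)$. Therefore
$$F_{h,k}=\frac{(-1)^k}{h!}\sum_{\mu\vdash j}d_{\mu/1^k}\,\mathbb E\chi_{(n-j,\mu)}(\sigma^{-1}\eta_\beta). \tag{10}$$
The same expansion gives $d_{(n-j,\mu)}=\sum_{h+k=j}(-1)^k(n)_h\,d_{\mu/1^k}/h!$, which proves the first claim.

For the second, each expectation in (10) is at most $d_{(n-j,\mu)}e^{-E_j\operatorname{Re}\beta}$ in modulus. Moreover $d_{\mu/1^k}\le d_\mu$. Finally $\sum_\mu d_\mu d_{(n-j,\mu)}\le n^j$, because $d_\mu$ is the multiplicity of $(n-j,\mu)$ in the action on injective $j$-tuples. ■

### 5.2 Bounding the coefficients

We now have two kinds of information. Proposition 5 makes $W_{h,k}$ small in $n$, and Lemma 6 makes it small in $T$. Analyticity in $T$ lets us keep both gains.

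For $1\le J\le n/2$ put $\bar E_J=\min_{1\le j\le J}n^2E_j/j$, so that $1/4\le\bar E_J\le\pi^2A$.

**Proposition 7** *For real $T\ge6$, all $\sigma$, and $1\le h+k\le J$,*
$$|W_{h,k}|\le n^{1-h}q_J^{\,h+k},\qquad\text{where } q_J=L^Ce^{-(\bar E_J-2/L)T}.$$

**Proof.** First let $\operatorname{Re}T=6$ and $|\operatorname{Im}T|\le L^2$, so that Proposition 5 applies at $\zeta=\beta/2$.

*Step 1: $\Phi$ is a polymer partition function.* Expanding the product over cycles,
$$\Phi=\sum_S\ \sum_{\pi\in\operatorname{Sym}(S)}\mathrm p_\pi\Pr(\eta_\beta|_S=\sigma\pi),$$
where $\mathrm p_\pi$ is the product of $\mathrm p_{|c|}$ over the cycles $c$ of $\pi$. Sum over the positions $y\in\Omega_S$ at time $\zeta$. Apply (5) to both halves of the time interval, reversing the second half by symmetry. This gives
$$\Phi=\sum_{S,\pi,\mathcal P,\mathcal P',y}n^{-2|S|}\,\mathrm p_\pi\prod_{B\in\mathcal P}u_B(y)\prod_{B'\in\mathcal P'}u_{\sigma B'}(y\circ\pi^{-1}\sigma^{-1}), \tag{11}$$
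where $\mathcal P$ and $\mathcal P'$ are set partitions of $S$.

Call the cycles of $\pi$ and the blocks of $\mathcal P$ and $\mathcal P'$ **pieces**, of three distinct types. A **polymer** is a tuple $(S,\pi,\mathcal P,\mathcal P',y)$ whose pieces connect $S$. Each term of (11) factors over its connected components. So $\Phi$ is the partition function of polymers, two of which are compatible when they share neither an item nor a position.

We use the following theorem of Kotecký and Preiss (1986). Suppose that, for each polymer with item set $S$, the sum of $|\text{weight}|\,e^{|S'|}$ over the incompatible polymers is at most $|S|$. Then the partition function is nonzero, and its logarithm is an absolutely convergent sum over clusters. The clusters incompatible with that polymer contribute at most $|S|$ in total modulus.

*Step 2: checking the condition.* It is enough to bound by $1/2$ the sum of $|\text{weight}|\,e^{|S|}$ over the polymers using a given item, and over those using a given position. By Cauchy–Schwarz, the sum over $y$ of the absolute weights is at most
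$$n^{-|S|}\,|\mathrm p_\pi|\prod_B\|u_B\|_*\prod_{B'}\|u_{\sigma B'}\|_* . \tag{12}$$
Prescribing one coordinate $y_i$ gains a factor $1/n$, which pays for the choice of $i$. So both sums are bounded by the maximum over $i$ of the sum of $e^{|S|}$ times (12), over connected $(S,\pi,\mathcal P,\mathcal P')$ with $i\in S$.

Let $Q=L^C$ be the base in Proposition 5. Take $|z|\le\epsilon n$ and $|v|\le\epsilon$, where $\epsilon=(2\cdot10^6eQ^2)^{-1}$. Give a block of size $m$ the weight $(100Q)^{-m}\|u\|_*$. Give a cycle of length $m$ the weight $(10^4eQ^2/n)^m|\mathrm p_m|$. The product of these weights is exactly $e^{|S|}$ times (12).

The pieces of size $m$ through a given item have total weight at most $3\cdot100^{-m}$. Hence $\sum_{Y\ni i}\operatorname{wt}(Y)e^{|Y|}\le1/2$. Now sum, over the connected families containing a fixed piece $Y$, the product of the weights of the other pieces. This sum is at most $e^{|Y|}$. Indeed, each family has a spanning tree rooted at $Y$, and induction on the depth of the tree gives the bound
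$$\prod_{Y'\cap Y\ne\emptyset}\big(1+\operatorname{wt}(Y')e^{|Y'|}\big)\le e^{|Y|}.$$
This verifies the condition. Applying the theorem with one single-item polymer for each item gives $|\log\Phi|\le n$. Thus $|W|\le3n$ on the polydisc, and by Cauchy's estimate
$$|W_{h,k}|\le n^{1-h}L^{Cm},\qquad m=h+k. \tag{13}$$

*Step 3: decay in $T$.* Let $H(T)=e^{m\bar E_JT}W_{h,k}$. For $\operatorname{Re}T\ge0$, consider the Taylor polynomial of $F$ of degree $J$. By Lemma 6 it lies within $1/2$ of $1$ when $|z|,|v|\le e^{\bar E_J\operatorname{Re}T}/(6n)$. Cauchy's estimate for its logarithm gives $|H|\le(6n)^m$ on the whole half plane.

On the segment $\operatorname{Re}T=6$, $|\operatorname{Im}T|\le L^2$, the function $H$ obeys a bound of the form (13). On the rest of that line it exceeds this bound by a factor of at most $n^{2m}$. Seen from a real $T>6$, the rest of the line has harmonic measure at most $T/L^2$. Since $\log|H|$ is subharmonic and bounded above,
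$$|H(T)|\le n^{1-h}L^{Cm}\,n^{2mT/L^2}=n^{1-h}L^{Cm}e^{2mT/L}.\qquad■$$

### 5.3 Back to the order polynomial

**Proposition 8** *There is an absolute constant $\epsilon_0>0$ with the following property. For $T\ge6$ and $J\le n/2$, some entire function $\widetilde Z$ agrees with $Z_\sigma$ up to degree $J$ and satisfies $e^{-n}\le|\widetilde Z(\xi)|\le e^n$ for $|\xi|\le\epsilon_0/q_J$. In particular,*
$$|c_m(\sigma)|\le2n\,(q_J/\epsilon_0)^m\qquad(m\le J). \tag{14}$$

**Proof.** Let $W^J$ be the Taylor polynomial of $W$ of degree $J$. Put $V(u)=n^{-1}W^J(\xi nu,\xi)$ and
$$\widetilde Z(\xi)=\frac{n!}{2\pi\mathrm i\,n^n}\oint e^{n(u+V(u))}\frac{du}{u^{n+1}}=\sum_h(n)_h\,\xi^h\,[z^h]\,e^{W^J(z,\xi)}.$$
By Lemma 6, this agrees with $Z_\sigma$ up to degree $J$.

Let $|\xi|\le\epsilon_0/q_J$. By Proposition 7, $V=O(\epsilon_0)$ for $|u|\le3$. Rouché's theorem gives a point $u_0=1+O(\epsilon_0)$ with $u_0(1+V'(u_0))=1$. On the circle $u=u_0e^{\mathrm i\theta}$, $|\theta|\le\pi$, we have
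$$u+V(u)-\log u=(e^{\mathrm i\theta}-\mathrm i\theta)+\omega+O(\epsilon_0\theta^2),\qquad\omega=O(\epsilon_0).$$
This holds because the difference between the left side and $e^{\mathrm i\theta}-\mathrm i\theta$ has derivative zero at $\theta=0$ and second derivative $O(\epsilon_0)$.

The bracketed term alone gives the value $1$ for the normalized integral. Since $1-\cos\theta\ge\theta^2/5$, Stirling's formula shows that the last term changes this value by
$$O\Big(\sqrt n\int\epsilon_0n\theta^2e^{-n\theta^2/10}\,d\theta\Big)=O(\epsilon_0).$$
Thus $\widetilde Z(\xi)=e^{n\omega}(1+O(\epsilon_0))$, which gives the stated bounds when $\epsilon_0$ is small. Finally, $\log\widetilde Z$ vanishes at $0$ and has real part at most $n$ on the disc. Carathéodory's coefficient inequality gives (14). ■

## 6 Asymptotics and complexity

We can now state the main result.

**Theorem 9** *For every $A\ge1$ there are constants $C_0,C_1$ such that the following holds for all $n\ge3$, all rates in $[1,A]$, and all $\sigma\in\mathbb S_n$. Let $\beta=Tn^2$ and $q=(\log n)^{C_0}e^{-T/5}$.*

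*(a) If $T\ge6$, then $Z_\sigma$ has no zeros in the disc $|\xi|<1/q$, and $|c_m(\sigma)|\le nq^m/m$ for all $m$.*

*(b) If $T\ge C_1\log\log n$, then for every $M\ge1$,*
$$\Big|\log\big(n!\,\kappa(\sigma)\big)-\sum_{m=1}^Mc_m(\sigma)\Big|\le n\,e^{-(M+1)T/10}.$$

**Proof.** By Lemma 1, $|a_j|\le n^{2j}e^{-jT/4}$. For $n$ below any fixed bound, this excludes zeros from the disc once $C_0$ is large. So assume that $n$ is large, and take $J=\lfloor n/2\rfloor$.

We first bound the orders above $J$. Apply Lemma 4 with $m=n$ to the function $n^n1[y=e]$, whose $L^{p(0)}$ norm is at most $e^n$. It gives
$$\sum_\lambda d_\lambda\operatorname{tr}e^{-2n^2H_\lambda}=n!\sum_y\Pr(\eta_{n^2}=y)^2\le L^{Cn}.$$
By Lemma 1, it follows that $|a_j|\le L^{Cn}e^{-j(T-2)/4}$.

Choose $R=L^{-C}e^{T/5}$ with $C$ so large that $R\le\epsilon_0/q_J$ and $|a_j|\le R^{-j}$ for $j>n/2$. For such $j$, the $j$'th coefficient of $\widetilde Z$ is at most $e^nR^{-j}\le(e^2/R)^j$. So for $|\xi|\le e^{-6}R$,
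$$|Z_\sigma(\xi)-\widetilde Z(\xi)|\le2\sum_{j>n/2}e^{-4j}<e^{-n}\le|\widetilde Z(\xi)| .$$
Thus $Z_\sigma$ has no zeros there. It has fewer than $n$ zeros $\xi_k$ in all, and $c_m=-m^{-1}\sum_k\xi_k^{-m}$. This proves (a).

For (b), choose $C_1$ so that $T\ge7$ and $q\le e^{-T/10}\le1/2$. Then sum the series at $\xi=1$. ■

Theorem 9 says that, in this range, the logarithm of the kernel is uniformly close to a bandlimited function. The algorithm is immediate.

**Corollary 10** *Let the rates lie in $[1,A]$, let $T\ge C_1\log\log n$, and let $0<\varepsilon<1$. The kernel between any two total rankings can be computed deterministically, to relative error $\varepsilon$, in time*
$$n^{O(1+\log(n/\varepsilon)/T)}\operatorname{polylog}(\beta/\varepsilon).$$
*This includes all precomputation. For $T\ge\gamma\log n$, with $\gamma>0$ fixed, it is a fully polynomial approximation scheme.*

**Proof.** Take $M=\lceil10\log(4n/\varepsilon)/T\rceil$. There are at most $2^{M+1}$ partitions of order at most $M$, and each has $d_\lambda\le n^M$. In Young's orthogonal representation, compute $\widehat\kappa(\lambda)$ by scaling and squaring. Compute $\rho_\lambda(\sigma^{-1})$ as a product of at most $\binom n2$ generators. Then obtain $c_1,\dots,c_M$ from (1) and apply Theorem 9(b). All the $a_j$ and $c_j$ involved are at most $n^{O(M)}$, so it suffices to know the matrices to $O(M\log n+\log(1/\varepsilon))$ bits. ■

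### 6.1 The local limit theorem

When $\beta$ has the order of the mixing time, we can say how many terms suffice.

**Theorem 11** *Fix $A\ge1$ and $\gamma>0$. Let the rates lie in $[1,A]$, and suppose that $\beta E_1\ge\gamma\log n$. Then, as $n\to\infty$, uniformly in $\sigma\in\mathbb S_n$,*
$$\kappa(\sigma)=\frac{1+o(1)}{n!}\exp\Big(\sum_{m=1}^{\lfloor1/\gamma\rfloor}c_m(\sigma)\Big).$$

**Proof.** We first show that $\bar E_J=n^2E_1-o(1)$ for fixed $J$. For this purpose take $\sigma=e$ and the auxiliary time $\beta'=n^2\sqrt L$, and fix $j$. By (10), $j!\,F_{j,0}\ge e^{-\beta'E_j}$. By Proposition 7 and $F=e^W$,
$$j!\,F_{j,0}=W_{1,0}^{\,j}+O_j(L^{Cj}/n).$$
Here $W_{1,0}=\operatorname{tr}e^{-\beta'H_{(n-1,1)}}\le Ce^{-\beta'E_1}$, by the eigenvalue bounds of Section 2.1. The error term is negligible because $\beta'E_1=O(\sqrt L)$. Hence $n^2E_j\ge jn^2E_1-O_j(L^{-1/2})$, as required.

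Now return to $\beta$ and a general $\sigma$. By (14), $|c_m(\sigma)|\le n^{1-m\gamma+o(1)}$ for each fixed $m$, and this tends to zero when $m>1/\gamma$. Since $T\ge\gamma L/(\pi^2A)$, Theorem 9(b) shows that the terms beyond some fixed order also sum to $o(1)$. ■

The logarithm cannot be dispensed with. If $\beta E_1=\gamma\log n$ with $\gamma<1$, these bounds and $c_1(e)\ge(n-1)n^{-\gamma}$ give $n!\,\kappa(e)=\exp(n^{1-\gamma+o(1)})$. But $|a_j|\le n^{2j}$. So the ordinary Fourier series needs $n^{1-\gamma-o(1)}$ orders to capture any fixed fraction of this value.

### 6.2 A closed form

For equal rates and $\gamma>1/2$, only one term survives. Define $\psi(\sigma)\in\mathbb R^n$ by
$$\psi(\sigma)_i=\cos\frac{\pi(\sigma(i)-1/2)}n .$$
As in Kondor and Barbosa (2010), we identify a partial ranking $R$ with the set of permutations satisfying it, and let $K(R',R)$ be the average of the kernel over $R'\times R$. Let $\psi(R)$ be the average of $\psi$ over $R$.

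**Corollary 12** *Let all rates equal $1$, fix $\gamma>1/2$, and suppose that $\delta=e^{-\beta E_1}\le n^{-\gamma}$. Then, uniformly over total rankings,*
$$K(\sigma',\sigma)=(1+o(1))\,\frac{e^{n\delta}}{n!}\exp\big(-\delta\,\|\psi(\sigma')-\psi(\sigma)\|^2\big).$$
*Let each of $R,R'$ be a top-$k$ ranking, an interleaving ranking, or a conjunction of interleaving rankings of disjoint sets. Then, uniformly over such rankings of all orders,*
$$K(R',R)=\frac{1+o(1)}{n!}\exp\big(2\delta\,\langle\psi(R'),\psi(R)\rangle\big).$$

**Proof.** We have $c_1(\sigma)=(n-1)\big(\sum_i\Pr(\eta_\beta(i)=\sigma(i))-1\big)$. The nonconstant eigenfunctions of the one-item walk are $\sqrt{2/n}\cos(k\pi(x-1/2)/n)$, with eigenvalues $2-2\cos(k\pi/n)\ge kE_1$. The modes $k\ge2$ contribute $O(n\delta^2)=o(1)$. Hence
$$c_1(\sigma'\sigma^{-1})=2\delta\langle\psi(\sigma'),\psi(\sigma)\rangle+o(1).$$
By the proof of Theorem 11, the later terms sum to $o(1)$. The first formula follows, because $\|\psi(\sigma)\|^2=n/2$.

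A uniform relative error survives averaging. It remains to estimate $\mathbb Ee^{2\delta Y}$, where $Y=\langle\psi(\sigma'),\psi(\sigma)\rangle$ and $\sigma',\sigma$ are uniform in $R',R$. A uniform element of $R$ is obtained by ranking independent uniform scores, after sorting the scores within each ranked set. For a top-$k$ ranking, only the unranked items receive scores.

Changing one score changes the positions by at most $2n$ in total, and so changes $Y$ by at most $2\pi$. Jensen's inequality and the bounded differences inequality (McDiarmid, 1989) give
$$1\le\mathbb Ee^{2\delta(Y-\mathbb EY)}\le e^{Cn\delta^2}=1+o(1).\qquad■$$

## 7 Conclusions

Low-order Fourier matrices were known to suffice for the kernel between short partial rankings. We have shown that, for bounded rates and $\beta\ge Cn^2\log\log n$, they also approximate the kernel between total rankings, provided that they are combined through (1) and exponentiated. In this range the adjacent transposition shuffle is uniformly close to an exponential family whose sufficient statistics each involve few items.

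The proof does not use an explicit spectrum. It therefore covers the position-dependent weights that Kondor and Barbosa suggested, as long as their ratios are bounded. Its constants are large and have not been optimized, and we have run no experiments.

The factor $\log\log n$ comes from the logarithmic losses in Sections 3 and 4. We expect that $\beta\ge Cn^2$ suffices, but have not proved it.
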